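\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Inverse Optimal Control from a Single Scalar Output:\\
Generic Identifiability through Box Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
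We ask what one scalar output, recorded along one optimal trajectory, reveals about a
linear-quadratic tracking problem with $d$ states, $m$ box-constrained inputs, unit
control weight and free endpoint. The record is taken up to an additive constant. If no
bound is active, it is described by $3d$ real numbers. We prove that for $2\le m\le d$
and almost every problem, the record determines both the dynamics and the state cost if
and only if every input saturates at least once. It then also determines the unobserved
states and controls. Uniqueness is up to coordinates, scaling and null Lagrangians, and
holds among all problems with at most $m$ inputs that satisfy explicit, generic
nondegeneracy conditions. Saturation is also generically sufficient within the class of
nondegenerate networks of agents with decoupled dynamics. For generic saturating problems
with known dynamics, known box and nonredundant quadratic features, we deduce a Lipschitz
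estimate for the feature weights on every compact parameter set. This gives global
$O(\delta)$ noise stability without assuming a sensitivity or growth condition.
\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec:intro}

\subsection{Motivation}

Inverse optimal control fits the weights of a cost functional to observed optimal
behaviour. The fit is meaningful only if the observations determine the weights. Yu and
Wang \cite{YuWang} study this question for linear dynamics, convex features and box
constraints, with the whole state observed. They obtain local identifiability when the
response map has an injective derivative, and local $O(\delta)$ stability when the misfit
grows quadratically. Both conditions are hypotheses there. Separately, for a scalar
problem, they show that the switching function meets the bounds only finitely often.
They use these \emph{threshold contacts} to verify strict complementarity.

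We show that threshold contacts can answer the identifiability question, from much less
data. Suppose that only one linear function of the state is recorded, in one experiment.
If no bound is active, the record solves a linear differential equation and depends on
$3d$ numbers, whereas a state cost alone has $d(d+1)/2$ entries. Each contact, however,
changes the Hamiltonian matrix of the optimality system by a matrix of rank one, and so
changes the exponents and amplitudes in the record. With two or more inputs, one contact
per input generically suffices to reconstruct the cost, the dynamics and the trajectory.

\subsection{Related work and positioning}

\paragraph{Inverse linear-quadratic control.}
The classical problem starts from a known plant and a known feedback law
\cite{Kalman,JamesonKreindler}. Finite-horizon uniqueness results start from the feedback
gain or from families of optimal trajectories \cite{JeanMaslovskaya,LiYaoHu,ZhangHu}.
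Yu and Ni \cite{YuNi} identify dynamics and cost jointly through the time-varying optimal
gain, and \cite{JinLi} characterizes identifiability for receding-horizon regulators.
These works have no control bounds. That a total derivative can be added to a quadratic
cost without changing its extremals is classical; see \cite{Willems}.

\paragraph{Constraints and incomplete observations.}
The bilevel model with weighted convex features and control bounds is analysed in
\cite{DHMW,MehlitzWachsmuth}, with emphasis on algorithms and stationarity. Molloy, Ford
and Perez \cite{Molloy} recover weights under control constraints from measured states and
controls, using stationarity at the times when the constraints are inactive. Jin et al.\
\cite{JinKulic} give a rank condition for trajectory segments. Closest in spirit is
\cite{Storage}, which relates the limits of a receding-horizon controller to the local
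identifiability of its targets from logged actions.

\paragraph{Related ideas.}
Identifiability of linear systems from one trajectory is treated in \cite{Stanhope}. That a
nonlinearity can remove the ambiguities of a linear inverse problem is known for neural
networks \cite{AlbertiniSontag} and wave equations \cite{KLU}, where one has the responses
to a whole family of inputs. We have to split a known polynomial into two unknown factors.
The same difficulty arises in blind channel identification, where several outputs resolve
it \cite{XuLiu}, and in phase retrieval \cite{BeinertPlonka}.

\paragraph{Contribution relative to the literature.}
We know of no earlier theorem that recovers a general state cost, with or without the
dynamics, from one scalar output of one trajectory. The main step is to select the correct
factorization without a second output. We use the quadratic first integrals of the
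Hamiltonian flow, which link the factorizations at the two ends of an arc.

\subsection{Contributions}

The terms used here are defined in Section~\ref{subsec:assumptions}.
\begin{enumerate}[label=(C\arabic*)]
\item \textbf{Global identifiability.} For every fully coupled system and almost every
saturating task, the record determines the system and the trajectory up to equivalence,
among nondegenerate problems with at most $m$ inputs and any number of states
(Theorem~\ref{thm:main}(a)). Almost every system is fully coupled.
\item \textbf{Necessity of saturation.} For $2\le m\le d$ and almost every problem, a single
input that never saturates produces a continuum of inequivalent systems with the same
record (Theorem~\ref{thm:necessity}, Corollary~\ref{cor:iff}).
\item \textbf{Networks of agents.} The conclusion of (C1) also holds within the class of
regular agent systems, which are never fully coupled (Theorem~\ref{thm:main}(b)). This
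covers almost all weights on any connected graph, for agents whose rates have distinct
nonzero moduli, when only their mean state is recorded.
\item \textbf{Global noise stability.} In an affine family whose members are, outside a null
set, pairwise inequivalent systems of one of these two kinds, almost every saturating
parameter is recovered with Lipschitz stability on compact sets, for almost every known box
(Theorem~\ref{thm:stability}). Here degenerate competitors are allowed, and finitely many
samples suffice.
\end{enumerate}
Section~\ref{sec:contacts} describes what a contact leaves in the record.
Section~\ref{sec:ident} proves (C1)--(C3), and Section~\ref{sec:stability} proves (C4). The
genericity arguments are in the appendices.

\subsection{Functional setting}

Fix $T>0$, and let $d\ge2$, $1\le m\le d$ and $[m]:=\{1,\dots,m\}$. A \emph{system} is a
tuple $\Sigma=(A,B,Q,c)$ with $A\in\R^{d\times d}$, $B=(b_1,\dots,b_m)\in\R^{d\times m}$,
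$Q=Q^\top\succeq0$ and $c\in\R^d$. A \emph{task} is a tuple
$(y_0,q,u_a,u_b)\in\R^{2d+2m}$ with $u_a<0<u_b$. Together they define the \emph{problem}
\begin{equation}\tag{P}\label{eq:P}
 \min_{u\in L^2(0,T;\R^m)}\int_0^T\Bigl(\tfrac12y^\top Qy-q^\top y+\tfrac12|u|^2\Bigr)dt,
 \qquad \dot y=Ay+Bu,\quad y(0)=y_0,\quad u_a\le u\le u_b .
\end{equation}
This is the lower level of \cite{YuWang} for quadratic running features, divided by the
control weight. For $q=Qr$ the state tracks a set point $r$. ``Almost every'' refers to
Lebesgue measure on the independent entries of the system, the task, or both.

By strong convexity, \eqref{eq:P} has a unique solution. It is characterized by the state
equation and
\begin{equation}\label{eq:os}
 \dot p=-A^\top p-Qy+q,\qquad p(T)=0,\qquad \rho:=-B^\top p,\qquad u=\proj_{[u_a,u_b]}\rho .
\end{equation}
The only observation is the \emph{record}
\[
 w(t):=c^\top\bigl(y(t)-y_0\bigr),\qquad 0\le t\le T .
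\]
The $2m$ components of $\xi:=(\rho-u_a,\rho-u_b)$ are the \emph{gaps}. A \emph{contact} is a
time at which a gap vanishes. An input is \emph{free} while it lies strictly between its
bounds.

On $\R^{2d}$, and bilinearly on $\C^{2d}$, let
$\omega((y,p),(y',p')):=y^\top p'-p^\top y'$. For $I\subset[m]$ put
\[
 \beta_i:=\begin{pmatrix}b_i\\0\end{pmatrix},\quad
 \kappa_i:=\omega(\beta_i,\cdot)=(0,b_i^\top),\quad \gamma:=(c^\top,0),\quad
 H_I:=\begin{pmatrix}A&0\\-Q&-A^\top\end{pmatrix}-\sum_{i\in I}\beta_i\kappa_i .
\]
Note that $\kappa_i\beta_j=0$ for all $i,j$. The velocity $v:=(\dot y,\dot p)$ is Lipschitz
continuous, and
\begin{equation}\label{eq:velocity}
 \dot w=\gamma v,\qquad \dot\rho_i=-\kappa_iv,\qquad
 \dot v=H_Iv\ \text{ on intervals where $I$ is the set of free inputs}.
\end{equation}
Each $H=H_I$ satisfies $\omega(Hz,z')=-\omega(z,Hz')$, so $\chi(s):=\det(s-H)$ is even.
If the eigenvalues are simple, they are nonzero, and the spectral projectors $E_\lambda$
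have rank one. For row vectors $f,f'$ and columns $z,z'$ we then have
\begin{equation}\label{eq:proj}
\begin{gathered}
 \adj(\lambda-H)=\chi'(\lambda)E_\lambda,\qquad
 \omega(E_\lambda z,z')=\omega(z,E_{-\lambda}z'),\\
 (fE_\lambda z)(f'E_\lambda z')=(fE_\lambda z')(f'E_\lambda z).
\end{gathered}
\end{equation}
Eigenvectors for $\lambda$ and $\lambda'$ are $\omega$-orthogonal exactly when
$\lambda'\neq-\lambda$.

\subsection{Standing assumptions}
\label{subsec:assumptions}

\begin{definition}[Regular systems]
A system is \emph{regular} if
\begin{enumerate}[label=(R\arabic*),nosep]
\item $B$ has rank $m$, and $c^\top b_i\ne0$ for all $i$;
\item every $H_I$ has simple eigenvalues, and each of its eigenvectors $(y,p)$ with $y\neq0$
satisfies $c^\top y\ne0$;
\item no $\kappa_i$ vanishes on an eigenvector of $H_{[m]}$.
\end{enumerate}
A regular system is \emph{fully coupled} if (R3) holds for every $H_I$. An \emph{agent
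system} is one with $m=d$ and diagonal $A$ and $B$.
\end{definition}

\begin{definition}[Nondegenerate and saturating problems]
A problem is \emph{nondegenerate} if its system is regular and
\begin{enumerate}[label=(N\arabic*),nosep]
\item $t=0$ is not a contact, and at each contact exactly one gap vanishes, with nonzero
derivative;
\item on each contact-free interval, with free set $I$, we have $E_\lambda v\ne0$ for all
$\lambda\in\spec H_I$.
\end{enumerate}
An input \emph{saturates} if it equals one of its bounds at some time. A problem is
\emph{saturating} if every input saturates and, in case $m=1$, both bounds are attained.
\end{definition}

\begin{definition}[Equivalence]
Two systems are \emph{equivalent} if there are an invertible matrix $S$, a signed
permutation matrix $\Pi$, a number $\alpha>0$ and a symmetric matrix $P$ with $PB=0$ such that
\begin{equation}\label{eq:equiv}
 \tilde AS=SA,\qquad \alpha\tilde B\Pi=SB,\qquad S^\top\tilde c=c,\qquad
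 S^\top\tilde QS=\alpha^2\bigl(Q+A^\top P+PA\bigr).
\end{equation}
\end{definition}

Here $S$, $\Pi$ and $\alpha$ change coordinates, labels and units. The matrix $P$ adds the
null Lagrangian $\frac{d}{dt}\frac12y^\top Py$, and $P=0$ if $B$ is invertible. Equivalent
systems cannot be told apart. Indeed,
\begin{equation}\label{eq:equiv-traj}
 \tilde y=Sy,\qquad \tilde u=\alpha\Pi u,\qquad
 S^\top\tilde q=\alpha^2\bigl(q+A^\top Py(T)\bigr)
\end{equation}
and $S^\top\tilde p=\alpha^2(p-P(y-y(T)))$ solve the optimality system of $\tilde\Sigma$ with
the transformed box, and the record is unchanged.

The next proposition, proved in Appendix~\ref{app:systems}, shows that these assumptions are
typical. Part (b) extends the two-agent competition model of \cite{YuWang} to a graph.

\begin{proposition}[Scope of the assumptions]\label{prop:scope}\hfill
\begin{enumerate}[label=\textup{(\alph*)},nosep]
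\item The systems that are not fully coupled lie in a proper algebraic set. The same is true
within any affine family that contains one fully coupled system.
\item Let $A=\diag(a_1,\dots,a_d)$ with $|a_j|$ distinct and nonzero, let $B$ be diagonal and
invertible, and let all $c_j\ne0$. Let $\mathcal E$ be the edge set of a connected graph on
$[d]$, and
\begin{equation}\label{eq:network}
 y^\top Q(x)y=\sum_{\{i,j\}\in\mathcal E}x_{ij}(y_i-y_j)^2+\sum_{j=1}^dx_jy_j^2 .
\end{equation}
Then $(A,B,Q(x),c)$ is regular for almost every $x\ge0$.
\item Fix a system and a box, and let $b_i^\top(q-Qe^{TA}y_0)\ne0$ for all $i$. For all large
$R$, every input saturates for $(Ry_0,Rq,u_a,u_b)$ and for all nearby tasks.
\end{enumerate}
\end{proposition}

\section{Threshold Contacts and Their Trace in the Record}
\label{sec:contacts}

\subsection{The contact polynomials}

Consider a nondegenerate problem. By (N1) and $\rho(T)=0$, it has finitely many contacts
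$0<\tau_1<\dots<\tau_K<T$. Put $\tau_0:=0$ and $\tau_{K+1}:=T$. On \emph{arc} $k$, the
interval $(\tau_k,\tau_{k+1})$, the free set $I_k$ is constant, and $I_K=[m]$. Write
$H_k:=H_{I_k}$ and $\chi_k(s):=\det(s-H_k)$. At $\tau_k$ exactly one input $i_k$ changes
status, so
\[
 H_k=H_{k-1}+\varepsilon_k\beta_{i_k}\kappa_{i_k},\qquad \varepsilon_k=\pm1,\qquad
 \varepsilon_K=-1 .
\]
By the Sherman--Morrison formula, $\adj(s-H)\beta_{i_k}$ and $\kappa_{i_k}\adj(s-H)$ are the
same for $H=H_{k-1}$ and $H=H_k$. With either choice of $H$,
\begin{equation}\label{eq:det}
 \kappa_{i_k}\adj(s-H)\beta_{i_k}=\varepsilon_k(\chi_{k-1}-\chi_k)(s),
\end{equation}
and we define the \emph{contact polynomials}
\[
 N_k(s):=\gamma\adj(s-H)\beta_{i_k},\qquad M_k(s):=\kappa_{i_k}\adj(s-H)v(\tau_k).
\]
Both have degree exactly $2d-1$, since their leading coefficients are $c^\top b_{i_k}$ and
$-\dot\rho_{i_k}(\tau_k)$.

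\begin{lemma}[Content of the record]\label{lem:record}
For a nondegenerate problem:
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item On arc $k$, an eigenvalue of $H_k$ occurs as an exponent in $\dot w$ unless its
eigenvector has the form $(0,p)$. If the system is fully coupled and $I_k\ne\varnothing$, all
eigenvalues occur.
\item The record determines $d$, the contacts, the polynomials $\chi_k$, and the products
$\varepsilon_kN_kM_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
On arc $k$ we have $\dot w(t)=\sum_\lambda\gamma E_\lambda v(\tau_k)\,e^{\lambda(t-\tau_k)}$,
so the first claim follows from (R2) and (N2). An eigenvector $(0,p)$ of $H_I$ satisfies
$\sum_{i\in I}b_ib_i^\top p=0$, hence $b_i^\top p=0$ for $i\in I$. For $I\neq\varnothing$, full
coupling excludes this.

The record is analytic on each arc, and $\ddot w$ jumps at $\tau_k$ by
$-\varepsilon_kc^\top b_{i_k}\dot\rho_{i_k}(\tau_k)\ne0$. This identifies the contacts. The
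eigenvectors for $\lambda$ and $-\lambda$ are not $\omega$-orthogonal, so they are not both of
the form $(0,p)$. Hence the exponents on arc $k$ and their negatives make up $\spec H_k$. This
gives $\chi_k$ and $d$. Finally, for large $|s|$, the resolvent identity yields
\[
 \sum_{j\ge1}\frac{w^{(j)}(\tau_k+)-w^{(j)}(\tau_k-)}{s^{j}}
 =\gamma\bigl[(s-H_k)^{-1}-(s-H_{k-1})^{-1}\bigr]v(\tau_k)
 =\frac{\varepsilon_kN_k(s)M_k(s)}{\chi_k(s)\chi_{k-1}(s)} .\qedhere
\]
\end{proof}

\subsection{Conserved actions}

The record does not directly show which roots of $N_kM_k$ belong to $M_k$. To decide this we
use the \emph{actions}
\[
 J_\lambda:=\omega(v,E_\lambda v)=\omega(E_{-\lambda}v,E_\lambda v),\qquad\lambda\in\spec H_k .
\]
They are constant on arc $k$, since $E_{\pm\lambda}v(t)$ is proportional to $e^{\pm\lambda t}$.
They are nonzero by (N2).

\begin{lemma}[Action identity]\label{lem:action}
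Let the contact $\tau_j$ be an endpoint of arc $k$. For every $\lambda\in\spec H_k$,
\begin{equation}\label{eq:action}
 M_j(\lambda)M_j(-\lambda)=\varepsilon_j\,\chi_k'(\lambda)\,(\chi_{j-1}-\chi_j)(\lambda)\,J_\lambda .
\end{equation}
\end{lemma}

\begin{proof}
Write $\beta=\beta_{i_j}$, $\kappa=\kappa_{i_j}$ and $v=v(\tau_j)$. By \eqref{eq:proj},
$\kappa E_{-\lambda}v=\omega(E_\lambda\beta,v)=-\omega(v,E_\lambda\beta)$. Since $\chi_k'$ is
odd, the rank-one identity in \eqref{eq:proj} gives
\[
 M_j(\lambda)M_j(-\lambda)=\chi_k'(\lambda)^2(\kappa E_\lambda v)\,\omega(v,E_\lambda\beta)
 =\chi_k'(\lambda)^2(\kappa E_\lambda\beta)\,J_\lambda .
\]
Now apply \eqref{eq:det} at $s=\lambda$.
\end{proof}

\subsection{Generic tasks}

Call an arc a \emph{bridge} if both of its endpoints are contacts and different gaps vanish
at them. The following lemma is proved in Appendix~\ref{app:tasks}.

\begin{lemma}[Generic contact data]\label{lem:generic}
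Let $\Sigma$ be regular, and let $Z\subset\R^{2d}$ and $Z'\subset\R^{2d}\times\R$ be null
sets. For almost every task, the problem is nondegenerate, $v(\tau_k)\notin Z$ for
$0\le k\le K$, and $(v(\tau_k),\tau_{k+1}-\tau_k)\notin Z'$ for every bridge $k$.
\end{lemma}

\section{Global Identifiability and Necessity of Saturation}
\label{sec:ident}

\subsection{The identifiability theorem}

\begin{theorem}[Global identifiability from one scalar record]\label{thm:main}
Let $\Sigma$ be regular. The following holds for almost every task for which the problem is
saturating. Let a nondegenerate problem with system $\tilde\Sigma$, any number $\tilde d$ of
states and $\tilde m\le m$ inputs have the same record. Suppose that
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item $\Sigma$ is fully coupled, or
\item $\Sigma$ and $\tilde\Sigma$ are agent systems.
\end{enumerate}
Then $\tilde d=d$, $\tilde m=m$, and the two problems are related by \eqref{eq:equiv} and
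\eqref{eq:equiv-traj}.
\end{theorem}

The proof occupies the next three subsections. Tildes refer to the second problem. By
Lemma~\ref{lem:generic} we may assume that the first problem is nondegenerate. By
Lemma~\ref{lem:record}, the two problems have the same contacts, and
\begin{equation}\label{eq:same}
 \tilde d=d,\qquad \tilde\chi_k=\chi_k,\qquad
 \tilde\varepsilon_k\tilde N_k\tilde M_k=\varepsilon_kN_kM_k .
\end{equation}
We first show, separately in cases (a) and (b), that
\begin{equation}\label{eq:factor}
 \tilde M_k=\alpha_kM_k\quad\text{with }\alpha_k\in\R\setminus\{0\},\qquad k=1,\dots,K .
\end{equation}

\subsection{Factorization for fully coupled systems}

Let $H=H_I$ have simple eigenvalues. Since $d\ge2$, we can fix $\lambda,\mu\in\spec H$ with
$\lambda^2\ne\mu^2$. For a complex polynomial $F$ without zeros in $\spec H$, put
\[
 \br F:=\frac{F(\lambda)F(-\lambda)}{F(\mu)F(-\mu)}=\prod_{F(\zeta)=0}h(\zeta),\qquad
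 h(\zeta):=\frac{\zeta^2-\lambda^2}{\zeta^2-\mu^2},
\]
where roots are counted with multiplicity. The bracket is multiplicative and equals $1$ on
constants. The following algebraic lemma is proved in Appendix~\ref{app:roots}.

\begin{lemma}[Roots of generic contact polynomials]\label{lem:roots}
For nonzero row vectors $\kappa,\kappa^*$, $v\in\R^{2d}$ and $\tau\in\R$, let
$M:=\kappa\adj(s-H)v$ and $M^*:=\kappa^*\adj(s-H)e^{\tau H}v$.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item For almost every $v$, the roots of $M$ are simple, and $M(\zeta)=M(-\zeta)=0$ implies
$\zeta\in\spec H$.
\end{enumerate}
Suppose that neither $\kappa$ nor $\kappa^*$ vanishes on an eigenvector of $H$, and let
$\mathcal F\subset\C\setminus\{0\}$ be finite.
\begin{enumerate}[label=\textup{(\alph*)},nosep,start=2]
\item For almost every $v$, no nonconstant divisor $D$ of $M$ has $\br D\in\mathcal F$.
\item For almost every $(v,\tau)$, if $D\mid M$, $D^*\mid M^*$ and
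$\br D/\br{D^*}\in\mathcal F$, then $\deg D$ and $\deg D^*$ belong to $\{0,2d-1\}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of \eqref{eq:factor} in case \textup{(a)}]
For each $I$, let $\mathcal F_I$ consist of all quotients $\br F/\br{F^*}$, where each of
$F,F^*$ divides one of the polynomials $\gamma\adj(s-H_I)\beta_i$ and has no zero in
$\spec H_I$. This set is finite, closed under inversion, and depends only on $\Sigma$. By
Lemmas~\ref{lem:generic} and~\ref{lem:roots}, for almost every task each arc $k$ with
$1\le k<K$ has the following properties, where brackets refer to $H_k$.
\begin{enumerate}[label=(G\arabic*),nosep]
\item No nonconstant divisor $D$ of $M_k$ or of $M_{k+1}$ has $\br D\in\mathcal F_{I_k}$.
\item If the arc is a bridge, $D\mid M_k$, $D^*\mid M_{k+1}$ and
$\br D/\br{D^*}\in\mathcal F_{I_k}$, then $\deg D,\deg D^*\in\{0,2d-1\}$.
\item If the arc is a bridge, then $\kappa_{i_{k+1}}e^{(\tau_{k+1}-\tau_k)H_k}\beta_{i_k}\ne0$.
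\end{enumerate}
For (G3), note that $E_\lambda\beta_i\neq0$ because $\kappa_iE_{-\lambda}\ne0$. Thus
$\kappa_je^{\tau H_I}\beta_i$ is an exponential sum with nonzero coefficients, and its zeros
are discrete.

\emph{Step 1: linking the two ends of an arc.} Put
$D_j:=M_j/\gcd(M_j,\tilde M_j)$ and $F_j:=\tilde M_j/\gcd(M_j,\tilde M_j)$. These are coprime
and have equal degrees. By \eqref{eq:same}, $F_j$ divides $N_jD_j$, hence $N_j$. We must show
that every $D_j$ is constant.

Let $1\le k<K$ and $j\in\{k,k+1\}$. By full coupling and (N2), $M_j$ has no zero in
$\spec H_k$. Dividing the identities \eqref{eq:action} for the two problems gives
\begin{equation}\label{eq:ratio}
 \frac{\tilde M_j(\lambda)\tilde M_j(-\lambda)}{M_j(\lambda)M_j(-\lambda)}
 =\varepsilon_j\tilde\varepsilon_j\,\frac{\tilde J_\lambda}{J_\lambda}\ne0
 \qquad\text{for all }\lambda\in\spec H_k .
\end{equation}
So $\br{\tilde M_j}/\br{M_j}=\br{F_j}/\br{D_j}$ has the same value for $j=k$ and $j=k+1$.
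Therefore
\begin{equation}\label{eq:link}
 \br{D_k}/\br{D_{k+1}}=\br{F_k}/\br{F_{k+1}}\in\mathcal F_{I_k}.
\end{equation}
By (G1), $D_k$ is constant if and only if $D_{k+1}$ is. It remains to find one constant $D_j$.

\emph{Step 2: a bridge with a free input.} The problem is saturating, so at least two different
gaps vanish somewhere, and a bridge exists. Let $k$ be the last one. All contacts after
$\tau_k$ belong to one gap, so every input other than $i_{k+1}$ is free on arc $k$. If $m=1$,
the input passes from one bound to the other on this arc and is free. In both cases
$I_k\ne\varnothing$. By Lemma~\ref{lem:record}(a), the amplitudes
\[
 \varphi_\lambda:=\gamma E_\lambda v(\tau_k)=\tilde\gamma\tilde E_\lambda\tilde v(\tau_k),
 \qquad\lambda\in\spec H_k,
\]
of $\dot w$ on this arc are all nonzero.

\emph{Step 3: the factors cannot be exchanged.} Suppose that neither $D_k$ nor $D_{k+1}$ is
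constant. By \eqref{eq:link} and (G2), both have degree $2d-1$. For $j=k,k+1$ it follows that
$\tilde M_j$ is a constant multiple of $N_j$, and then $\tilde N_j$ is a constant multiple of
$M_j$. Hence $\tilde M_k\tilde N_{k+1}=C\,N_kM_{k+1}$ with $C\ne0$. Put $\tau=\tau_{k+1}-\tau_k$.
By \eqref{eq:proj},
\begin{align*}
 \tilde M_k(\lambda)\tilde N_{k+1}(\lambda)
 &=\chi_k'(\lambda)^2\varphi_\lambda\;
   \tilde\kappa_{\tilde\imath_k}\tilde E_\lambda\tilde\beta_{\tilde\imath_{k+1}},\\
 N_k(\lambda)M_{k+1}(\lambda)
 &=\chi_k'(\lambda)^2\varphi_\lambda\;e^{\lambda\tau}\kappa_{i_{k+1}}E_\lambda\beta_{i_k}.
\end{align*}
Cancel the common factor and sum over $\lambda$. This gives
\[
 0=\tilde\kappa_{\tilde\imath_k}\tilde\beta_{\tilde\imath_{k+1}}
  =C\,\kappa_{i_{k+1}}e^{\tau H_k}\beta_{i_k},
\]
which contradicts (G3).
\end{proof}

\subsection{Factorization for agent systems}

In an agent system, the costate of a saturated agent does not affect the state, so some modes
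are invisible. A parity property compensates for this.

\begin{proof}[Proof of \eqref{eq:factor} in case \textup{(b)}]
By Lemmas~\ref{lem:generic} and~\ref{lem:roots}(a), almost every task satisfies
\begin{enumerate}[label=(G4),nosep]
\item each $M_k$ has simple roots, and $M_k(\zeta)=M_k(-\zeta)=0$ implies $\zeta\in\spec H_k$.
\end{enumerate}
Write $A=\diag(a_1,\dots,a_d)$; the $a_j$ are distinct by (R2). Up to scaling, the eigenvectors
of $H_I$ of the form $(0,p)$ are $(0,e_j)$ for $j\notin I$, with eigenvalues $-a_j$. By
Lemma~\ref{lem:record}(a), the roots of $\chi_k$ that are absent from the record on arc $k$ are
$\{-a_j:j\notin I_k\}$. The same holds for the second problem. Comparing arcs $k-1$ and $k$, we
find $\tilde a_{\tilde\imath_k}=a_{i_k}$.

Let $G:=\sum_{j\in I}b_jb_j^\top$ and $(y,p):=(s-H_I)^{-1}\beta_i$. Then
$(s-A)y+Gp=b_i$ and $(s+A)p=-Qy$. The diagonal matrices $A$ and $G$ commute, so
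\[
 (s^2-A^2-GQ)\,y=(s+a_i)\,b_i .
\]
Thus $N_k/(s+a_{i_k})$ is an even function, and so is $\tilde N_k/(s+a_{i_k})$. By
\eqref{eq:same}, $\tilde M_k/M_k$ is even.

Suppose that this quotient has a pole $\zeta$. Then $-\zeta$ is a pole as well. By (G4),
$\zeta\in\spec H_k$, and $\pm\zeta$ are simple roots of $M_k$. Hence
$\tilde M_k(\zeta)\tilde M_k(-\zeta)\neq0$. But \eqref{eq:action} for the first problem gives
$(\chi_{k-1}-\chi_k)(\zeta)=0$, and then \eqref{eq:action} for the second gives
$\tilde M_k(\zeta)\tilde M_k(-\zeta)=0$. So there is no pole. Since the degrees agree, the
quotient is constant.
\end{proof}

\subsection{Reconstruction of dynamics and cost}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: the last arc.} By (N2), $v(T)$ and $\tilde v(T)$ are cyclic vectors for $H_K$ and
$\tilde H_K$. These matrices have the same characteristic polynomial. So there is a real
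invertible $L$ with $LH_K=\tilde H_KL$ and $Lv=\tilde v$ on arc $K$. The values of $v$ on this
arc span $\R^{2d}$ and the records agree, hence $\tilde\gamma L=\gamma$.

By (R3) and (N2), $M_K$ has no zero in $\spec H_K$, so \eqref{eq:ratio} holds with $j=k=K$.
Using \eqref{eq:factor} and $\varepsilon_K=\tilde\varepsilon_K=-1$, we get
$\tilde J_\lambda=\alpha^2J_\lambda$ for all $\lambda$, where $\alpha:=|\alpha_K|$. The map $L$
sends the basis $(E_\lambda v)$ to $(\tilde E_\lambda\tilde v)$. The nonzero entries of $\omega$ in
these bases are the actions. Therefore
\begin{equation}\label{eq:conformal}
 \omega(Lz,Lz')=\alpha^2\omega(z,z')\qquad\text{for all }z,z' .
\end{equation}

\emph{Step 2: crossing a contact.} Suppose that $LH_k=\tilde H_kL$ and $Lv=\tilde v$ on arc
$k\ge1$. Omit the input indices $i_k$ and $\tilde\imath_k$. Equation \eqref{eq:factor} reads
\[
 (\tilde\kappa L-\alpha_k\kappa)\adj(s-H_k)v(\tau_k)=0 .
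\]
Evaluating at the eigenvalues and using (N2), we obtain $\tilde\kappa L=\alpha_k\kappa$. By
\eqref{eq:conformal}, this means $\tilde\beta=\alpha_k\alpha^{-2}L\beta$. Hence
$\tilde N_k=\alpha_k\alpha^{-2}N_k$, and \eqref{eq:same} gives
$\tilde\varepsilon_k\alpha_k^2=\varepsilon_k\alpha^2$. So
\begin{equation}\label{eq:inputs}
 \tilde\varepsilon_k=\varepsilon_k,\qquad \alpha_k=\pm\alpha,\qquad
 L\beta_{i_k}=\alpha_k\tilde\beta_{\tilde\imath_k},\qquad
 \tilde\kappa_{\tilde\imath_k}L=\alpha_k\kappa_{i_k}.
\end{equation}
In particular $L\beta\kappa=\tilde\beta\tilde\kappa L$, and therefore $LH_{k-1}=\tilde H_{k-1}L$.
The velocities are continuous, so $Lv=\tilde v$ on arc $k-1$. By backward induction,
\eqref{eq:inputs} holds at all contacts, and $Lv=\tilde v$ on $[0,T]$.

\emph{Step 3: matching the inputs.} Both $B$ and $\tilde B$ have independent columns, so
\eqref{eq:inputs} shows that $i_k\mapsto\tilde\imath_k$ is a well-defined injection. Every input
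saturates, so its domain is $[m]$. Since $\tilde m\le m$, it is a bijection. Let $\Pi$ be the
signed permutation matrix with $\alpha\Pi e_{i_k}=\alpha_ke_{\tilde\imath_k}$. From
$H_\varnothing=H_K+\sum_i\beta_i\kappa_i$ we obtain
\begin{equation}\label{eq:empty}
 LH_\varnothing=\tilde H_\varnothing L .
\end{equation}
This holds even if the inputs are never all saturated at the same time.

\emph{Step 4: separating state and costate.} By (R2), the subspace $\{y=0\}$ is the span of the
eigenvectors of $H_\varnothing$ annihilated by $\gamma$, and likewise for the second system. So
$L$ preserves this subspace. Together with \eqref{eq:conformal}, this forces
\[
 L=\begin{pmatrix}S&0\\-\alpha^2S^{-\top}P&\alpha^2S^{-\top}\end{pmatrix}
\]
with $S$ invertible and $P$ symmetric. Now \eqref{eq:inputs} gives $PB=0$ and
$SB=\alpha\tilde B\Pi$. The identity $\tilde\gamma L=\gamma$ gives $S^\top\tilde c=c$. The two left
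blocks of \eqref{eq:empty} give the remaining relations in \eqref{eq:equiv}.

By \eqref{eq:velocity} and \eqref{eq:inputs}, $\dot{\tilde\rho}=\alpha\Pi\dot\rho$. Corresponding
inputs are free on the same arcs, and $u(T)=\tilde u(T)=0$. Hence $\tilde u=\alpha\Pi u$. Then
$\dot{\tilde y}=S\dot y$ reduces to $\tilde A(\tilde y-Sy)=0$, and $\tilde A$ is invertible by
(R2). Finally, $v(T)=(Ay(T),q-Qy(T))$, so the second block of $\tilde v(T)=Lv(T)$ gives the
formula for $\tilde q$ in \eqref{eq:equiv-traj}.
\end{proof}

\begin{remark}[The exceptional set]\label{rem:borel}
Besides saturation, the proof uses only (N1), (N2) and either (G1)--(G3) or (G4). We may impose
these for all choices of $\lambda,\mu$. Condition (N1) is open, and under it the $\tau_k$ and
$v(\tau_k)$ depend continuously on the problem (Lemma~\ref{lem:lipschitz}). The other conditions
are semialgebraic in the system, the $v(\tau_k)$ and the matrices $e^{(\tau_{k+1}-\tau_k)H_k}$. So
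the exceptional problems form a Borel set, and Fubini's theorem applies to it. For a prescribed
task, such as one with $q=0$ or $u_a=-u_b$, the conditions have to be checked.
\end{remark}

\subsection{Necessity of saturation}

\begin{theorem}[An unsaturated input hides part of the dynamics]\label{thm:necessity}
Consider a nondegenerate problem with a fully coupled system and $Q\succ0$. If some input never
saturates, there is a one-parameter family of nondegenerate problems of the same dimensions with
the same record and pairwise inequivalent systems.
\end{theorem}

\begin{proof}
Let $i$ be that input. Choose $g$ with $B^\top g=e_i$, and put $P:=\epsilon gg^\top$ for small
$|\epsilon|$. Keep $B$, $c$ and the box, and set
\begin{gather*}
 \tilde A:=A-\epsilon b_ig^\top,\qquad \tilde Q:=Q+A^\top P+PA-\epsilon^2gg^\top\succ0,\qquad
 \tilde y:=y+\epsilon\,(g^\top y(T))\,\tilde A^{-1}b_i,\\
 \tilde p:=p-P(y-y(T)),\qquad \tilde u:=u+\epsilon\,e_i\,g^\top(y-y(T)).
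\end{gather*}
Then $\dot{\tilde y}=\tilde A\tilde y+B\tilde u$ and $\tilde p(T)=0$. Since $u_i=-b_i^\top p$, we have
$PBu=-\epsilon gb_i^\top p$. Hence
\[
 \dot{\tilde p}=-\tilde A^\top p-(Q+PA)y+q=-\tilde A^\top\tilde p-\tilde Q\tilde y+\tilde q
\]
for a constant vector $\tilde q$. Moreover $-B^\top\tilde p-\rho=\tilde u-u$. Only the $i$th
component of $\rho$ changes, and it stays strictly between its bounds. So \eqref{eq:os} holds, and
$(\tilde y,\tilde u)$ is optimal for the initial state $\tilde y(0)$. The record and the contacts are
unchanged. Full coupling and (N2) persist by continuity. Finally, $\tr\tilde A=\tr A-\epsilon$,
while equivalence preserves the trace.
\end{proof}

\begin{corollary}[Characterization]\label{cor:iff}
Let $2\le m\le d$. For almost every problem, the record determines the system up to equivalence,
among nondegenerate problems with at most $m$ inputs, if and only if every input saturates.
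\end{corollary}

\begin{proof}
Almost every system is fully coupled and has $Q\succ0$. Apply Lemma~\ref{lem:generic},
Theorems~\ref{thm:main} and~\ref{thm:necessity}, and Remark~\ref{rem:borel}.
\end{proof}

\section{Recovery of Feature Weights and Noise Stability}
\label{sec:stability}

\subsection{A global Lipschitz estimate}

Let $X\subset\R^n$ be open and convex, and let $x\mapsto\Sigma(x)$ be an affine family of systems
on $\overline X$. The box is now known. The unknown is
$\theta=(x,y_0,q)\in\Theta:=\overline X\times\R^{2d}$, with record $w_\theta$.

\begin{theorem}[Global stability]\label{thm:stability}
Suppose that, outside a null subset of $X$, the systems $\Sigma(x)$ are pairwise inequivalent and
are either all fully coupled or all regular agent systems. For almost every box and almost every
$\theta^\dagger$ whose problem is saturating, the following holds. For every compact
$\mathcal K\subset\Theta$ containing $\theta^\dagger$ there is $C$ such that
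\begin{equation}\label{eq:stability}
 |\theta-\theta^\dagger|\le C\,\norm{w_\theta-w_{\theta^\dagger}}_{L^2(0,T)}
 \qquad\text{for all }\theta\in\mathcal K .
\end{equation}
If $\norm{w^\delta-w_{\theta^\dagger}}_{L^2}\le\delta$, every global minimizer $\theta^\delta$ of
$\norm{w_\theta-w^\delta}_{L^2}$ over $\mathcal K$ satisfies
$|\theta^\delta-\theta^\dagger|\le2C\delta$. With another constant, \eqref{eq:stability} also holds
for the maximum norm on any sufficiently fine time grid.
\end{theorem}

\begin{proof}
\emph{Step 1: uniqueness outside a null set.} A regular system is equivalent to itself only in the
trivial way. Indeed, by (R2) the pair $(A,c^\top)$ is observable, so $S$ is the identity. By (R1),
so is $\alpha\Pi$. Finally, $A^\top P+PA=0$ forces $P=0$, since $A$ and $-A$ have no common
eigenvalue. By Theorem~\ref{thm:main} and Fubini's theorem, for almost every box there is therefore
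a null set $Z\subset\Theta$, containing the boundary, with two properties. All parameters outside
$Z$ give nondegenerate problems. If $\theta,\theta'\notin Z$ have the same record and $\theta$ is
saturating, then $\theta=\theta'$.

It suffices to prove the theorem for almost every $\theta^\dagger$ in a small ball $U$ around a given
saturating $\theta^0\notin Z$, since countably many such balls cover these points.

\emph{Step 2: analytic dependence.} By (N1) and Lemma~\ref{lem:lipschitz}, for all $\theta\in U$ the
same gaps vanish in the same order, transversally. Use $(x,y(T),q)$ as parameter and integrate the
state equation and \eqref{eq:os} backwards. By the implicit function theorem, the contact times and
$y_0$ are analytic in this parameter. The analytic map $(x,y(T),q)\mapsto\theta$ has a locally
Lipschitz inverse, so its derivative is invertible and the inverse is analytic. Thus on arc $k$ the
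record agrees with a function $w^k_\theta(t)$ that is analytic on $U\times\R$.

Shrink $U$ and choose a set $\mathcal J$ that consists of one open interval inside each arc, for all
$\theta\in U$ simultaneously. For $\theta\in U$, the restriction $w_\theta|_{\mathcal J}$ determines
every $w_\theta^k$. It also determines $\tau_k(\theta)$, which is the only zero of
$\dot w^k_\theta-\dot w^{k-1}_\theta$ near $\tau_k(\theta^0)$ because $\ddot w$ jumps there. So it
determines the whole record.

\emph{Step 3: full rank.} Put $n':=n+2d$. Let $r$ be the maximum over $\theta\in U$ of the dimension
spanned by the gradients $\nabla_\theta w_\theta(t)$, $t\in\mathcal J$. Near a maximizer, take $r$ of
the functions $\theta\mapsto w_\theta(t)$ with independent gradients and complete them to coordinates
on a cube. Then $w_\theta|_{\mathcal J}$ does not depend on the remaining $n'-r$ coordinates. If
$r<n'$, Fubini's theorem gives two distinct points of $U\setminus Z$ with the same record, contrary to
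Step~1. So there are $t_1,\dots,t_{n'}\in\mathcal J$ for which
\[
 V:\Theta\to\R^{n'},\qquad V(\theta):=\bigl(w_\theta(t_1),\dots,w_\theta(t_{n'})\bigr),
\]
has $\det DV\ne0$ at a point of $U$. By analyticity, $\det DV\neq0$ almost everywhere in $U$.

\emph{Step 4: degenerate competitors.} The map $V$ is locally Lipschitz on all of $\Theta$, so $V(Z)$
is null. Since $V$ is a local diffeomorphism at almost every point of $U$, the set
$U\cap V^{-1}(V(Z))$ is null too. Take $\theta^\dagger\in U$ outside this set, with
$\det DV(\theta^\dagger)\neq0$. Then $\theta^\dagger\notin Z$, and no point of $Z$ has the record
$w_{\theta^\dagger}$. By Step~1, $\theta^\dagger$ is the only point of $\Theta$ with this record.

\emph{Step 5: the estimates.} The map $\theta\mapsto w_\theta|_{\mathcal J}\in L^2(\mathcal J)$ is $C^1$
on $U$. Its derivative at $\theta^\dagger$ is injective, because the image of a nonzero direction is
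continuous in $t$ and nonzero at some $t_j$. This gives \eqref{eq:stability} near $\theta^\dagger$. On
the rest of $\mathcal K$, the norm $\norm{w_\theta-w_{\theta^\dagger}}_{L^2}$ has a positive lower bound by
Step~4 and compactness. This proves \eqref{eq:stability}.

A minimizer satisfies $\norm{w_{\theta^\delta}-w_{\theta^\dagger}}_{L^2}\le2\delta$, which gives the noise
estimate. On a grid of mesh $\Delta$, Lemma~\ref{lem:lipschitz} gives
\[
 \norm{w_\theta-w_{\theta^\dagger}}_{L^\infty}
 \le\max_{\text{grid}}|w_\theta-w_{\theta^\dagger}|+C_{\mathcal K}\,\Delta\,|\theta-\theta^\dagger| .
\]
For small $\Delta$, the last term is absorbed by the left side of \eqref{eq:stability}.
\end{proof}

\subsection{Quadratic features and the competition model}

\begin{corollary}[Feature weights]\label{cor:weights}
Let $A,B,c$ be known, and let $Q(x)=\sum_{\ell=1}^nx_\ell Q_\ell$ with $Q_\ell\succeq0$ and
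$X=(0,\infty)^n$. The conclusions of Theorem~\ref{thm:stability} hold in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item Some $\Sigma(x)$ is fully coupled, and no nontrivial linear combination of the $Q_\ell$ equals
$A^\top P+PA$ with $P=P^\top$ and $PB=0$.
\item The system is the network of Proposition~\ref{prop:scope}\textup{(b)}.
\end{enumerate}
\end{corollary}

\begin{proof}
Proposition~\ref{prop:scope} gives the required regularity for almost every $x$. If two regular members
are equivalent, then $S$ and $\alpha\Pi$ are identities, as in Step~1 above. Hence
$Q(x')-Q(x)=A^\top P+PA$ with $PB=0$. In case (a) this gives $x'=x$. In case (b) we have $P=0$, and the
features in \eqref{eq:network} are linearly independent.
\end{proof}

\begin{remark}[Comparison with the unsaturated regime]
For the complete graph and $c=\one/d$, where $\one=(1,\dots,1)^\top$, part (b) recovers all $d(d+1)/2$
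weights, together with $y_0$ and $q$, from the displacement of the mean state. If no bound is active, then
$\chi(\frac d{dt})\dot w=0$, where $\chi$ is the characteristic polynomial of $H_{[m]}$. The record is then
determined by $d$ coefficients and $2d$ initial values, all continuous in $\theta$. By invariance of domain,
for $n>d$ the map $\theta\mapsto w_\theta$ is not injective on any nonempty open set of such parameters.
\end{remark}

\begin{remark}[Second-order growth]
For fixed $y_0$ we have $|w_\theta-w_{\theta^\dagger}|\le|c|\,|y_\theta-y_{\theta^\dagger}|$. So
\eqref{eq:stability} implies the quadratic growth of the state misfit that is assumed in \cite{YuWang}, and on
the whole compact set of weights. We do not estimate $C$, which may be large when arcs are short or
exponents are close.
\end{remark}

\appendix

\section{Dependence on the Task}
\label{app:tasks}

\begin{lemma}\label{lem:lipschitz}
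The pair $(y,p)\in C^1([0,T];\R^{2d})$ is a locally Lipschitz function of the system and the task.
\end{lemma}

\begin{proof}
This is the usual monotonicity argument, as in \cite{YuWang}. Substitute
$u_i=u_{a,i}+(u_{b,i}-u_{a,i})\hat u_i$, so that the admissible set is fixed and bounded. On it, the gradient of
the reduced cost is strongly monotone in $\hat u$ and Lipschitz in the parameters, locally uniformly. Adding the
variational inequalities for two parameter values shows that $u$ is locally Lipschitz into $L^2$. The state and
adjoint equations give the same for $y$ in $C^0$ and $p$ in $C^1$. The projection formula then gives it for $u$ in
$C^0$, hence for $y$ in $C^1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
\emph{Step 1: a flow that does not depend on the task.} Write $\xi=(\xi_a,\xi_b)$ and
$\psi(\xi):=\sum_i\beta_i(\xi_{a,i}^+-\xi_{b,i}^+)$. Since $u-u_a=\xi_a^+-\xi_b^+$, the function
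$\eta:=v-\psi(\xi)$ equals $(Ay+Bu_a,\dot p)$. Thus
\[
 \dot\eta=H_\varnothing\bigl(\eta+\psi(\xi)\bigr),\qquad \dot\xi_{a,i}=\dot\xi_{b,i}=-\kappa_i\eta .
\]
This is a globally Lipschitz equation on $\R^{2d+2m}$, and $(v,\xi)\mapsto(\eta,\xi)$ is bi-Lipschitz. So
$\Xi:=(v,\xi)$ evolves by a flow $\Phi_t$ that depends only on $\Sigma$ and is locally Lipschitz in $(t,\Xi)$.
Moreover,
\[
 \Xi(T)=\bigl(Ay(T),\;q-Qy(T),\;-u_a,\;-u_b\bigr),\qquad y_0=y(T)-\int_0^T\dot y\,dt ,
\]
and $A$ is invertible. The task is therefore the image of $\Xi(0)$ under a fixed locally Lipschitz map of
$\R^{2d+2m}$ into itself. Such maps preserve null sets, which gives:
\begin{enumerate}[label=(\roman*),nosep]
\item for almost every task, $\Xi(0)$ avoids a given null set;
\item if $Y$ is a null subset of a hyperplane $\{\xi_\nu=0\}$, for the measure of that hyperplane, then for
almost every task $\Xi(t)\notin Y$ for all $t\in[0,T]$.
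\end{enumerate}
To obtain (ii), apply (i) to the image of $[0,T]\times Y$ under $(t,\Xi)\mapsto\Phi_{-t}\Xi$, which is null.

\emph{Step 2: choice of the null sets.} Apply (i) to the hyperplanes $\{\xi_\nu=0\}$. Apply (ii) to their
intersections with $\{\xi_{\nu'}=0\}$ for $\nu'\ne\nu$, and with $\{\kappa_iv=0\}$. This gives (N1). Applying (i)
and (ii) to the condition $v\in Z$ gives $v(\tau_k)\notin Z$ for $0\le k\le K$. We may include in $Z$ the real
kernels of all spectral projectors of all $H_I$, and this gives (N2).

Finally, let $k$ be a bridge of length $\tau$, with gap $\nu$ vanishing at its start and gap $\nu'\ne\nu$ at its
end. By \eqref{eq:velocity},
\[
 \xi_{\nu'}(\tau_k)=\phi\bigl(v(\tau_k),\tau\bigr),\qquad
 \phi(v,\tau):=\int_0^\tau\kappa_{i_{k+1}}e^{tH_k}v\,dt .
\]
The image of $Z'$ under the smooth map $(v,\tau)\mapsto(v,\phi(v,\tau))$ is null in $\R^{2d+1}$. The points of
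$\{\xi_\nu=0\}$ for which $(v,\xi_{\nu'})$ lies in this image form a null subset of that hyperplane. There are
finitely many triples $(I_k,\nu,\nu')$, so (ii) completes the proof.
\end{proof}

\section{Roots of the Contact Polynomials}
\label{app:roots}

We use the following fact. Let $v\mapsto F_v$ be a linear map of $\C^{2d}$ onto the polynomials of degree at most
$r$, and let $R$ be a nonzero rational function of $r$ variables. Then:
\begin{quote}
$(*)$ For almost every real $v$, $F_v$ has degree $r$, and $R$ is finite and nonzero at every ordering of the roots
of $F_v$.
\end{quote}
Indeed, multiply the numerator and the denominator of $R$, and take the product over all permutations of the
variables. The result is a nonzero symmetric polynomial in the roots, hence a nonzero rational function of $v$.

\begin{proof}[Proof of Lemma~\ref{lem:roots}]
(a) Let $\Lambda$ be the set of eigenvalues $\vartheta$ with $\kappa E_\vartheta\ne0$. Then
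\[
 M=\chi(s)\sum_{\vartheta\in\Lambda}\frac{\kappa E_\vartheta v}{s-\vartheta}
  =F_v(s)\prod_{\vartheta\in\spec H\setminus\Lambda}(s-\vartheta),
\]
and $v\mapsto F_v$ maps $\C^{2d}$ onto the polynomials of degree less than $|\Lambda|$. Apply $(*)$ with
$R=\prod_j\chi(\zeta_j)\prod_{j<l}(\zeta_j-\zeta_l)\prod_{j\le l}(\zeta_j+\zeta_l)$.

(b) Now $\Lambda=\spec H$, so $F_v=M$ and $r=2d-1$. For almost every $v$, neither $M$ nor $M^*$ has a zero in
$\spec H$, so the brackets are defined. Apply $(*)$ with $R=h(\zeta_1)\cdots h(\zeta_l)-f$ for $1\le l\le r$ and
$f\in\mathcal F$.

(c) For each eigenvalue $\vartheta$ there is $\ell_\vartheta\ne0$ with
$\kappa^*E_\vartheta=\ell_\vartheta\kappa E_\vartheta$. Hence $M^*=\mathcal L_\tau M$, where $\mathcal L_\tau$ is the
automorphism of the polynomials of degree at most $r$ defined by
\[
 (\mathcal L_\tau F)(\vartheta)=\ell_\vartheta e^{\vartheta\tau}F(\vartheta),\qquad\vartheta\in\spec H .
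\]
For $\zeta\in\C^r$ put $F^\zeta:=\prod_j(s-\zeta_j)$, and let $\zeta^*_1,\dots,\zeta^*_r$ be the roots of
$\mathcal L_\tau F^\zeta$. Fix $0<l<r$ and $f\in\mathcal F$, and set
\[
 R_\tau(\zeta):=\prod_{Y\subset[r]}\Bigl(\,\prod_{j\le l}h(\zeta_j)-f\prod_{j\in Y}h(\zeta_j^*)\Bigr).
\]
This is defined outside a proper algebraic set and is symmetric in the $\zeta_j^*$. So it is a rational function of
$\zeta$. We claim that $R_\tau\not\equiv0$ for all $\tau$ outside a discrete set.

Choose $\zeta^0$ with $\zeta_1^0=\zeta_r^0=\mu$, and with the $2d-3$ eigenvalues other than $\lambda,-\lambda,\mu$ as
its remaining entries. Then
\[
 F^{\zeta^0}=(s-\mu)\,\frac{\chi(s)}{s^2-\lambda^2},\qquad
 \mathcal L_\tau F^{\zeta^0}=g_\tau(s)\,\frac{\chi(s)}{s^2-\lambda^2},
\]
where $g_\tau$ is the affine function with
$g_\tau(\pm\lambda)=\ell_{\pm\lambda}e^{\pm\lambda\tau}(\pm\lambda-\mu)$. The slope of $g_\tau$, and its value at each
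eigenvalue other than $\pm\lambda$, have the form $C_1e^{\lambda\tau}+C_2e^{-\lambda\tau}$ with $C_1C_2\ne0$. For
$\tau$ outside a discrete set, all these numbers are nonzero. Then $\mathcal L_\tau F^{\zeta^0}$ has $r$ simple roots,
although $F^{\zeta^0}$ has a double root.

Fix such a $\tau$. On a small ball around $\zeta^0$, each $\zeta_j^*$ is a holomorphic function of the coefficients of
$F^\zeta$. It is therefore invariant under the exchange of $\zeta_1$ and $\zeta_r$. It is not identically $\pm\mu$,
because $(\mathcal L_\tau F^\zeta)(\pm\mu)$ is a nonzero multiple of $F^\zeta(\pm\mu)$. So each $h(\zeta_j^*)$ is
meromorphic and invariant under the exchange. The product $\prod_{j\le l}h(\zeta_j)$ is not invariant, since it depends
on $\zeta_1$ but not on $\zeta_r$. Hence no factor of $R_\tau$ vanishes identically on the ball, and the claim follows.

By $(*)$, for each such $\tau$ and almost every $v$, there are no divisors $D\mid M$ and $D^*\mid M^*$ with $\deg D=l$
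and $\br D=f\br{D^*}$. The existence of such divisors is a semialgebraic condition on $(v,e^{\tau H}v)$, so Fubini's
theorem applies. This proves the assertion for $\deg D$. For $\deg D^*$, exchange $\kappa$ and $\kappa^*$, replace
$\mathcal F$ by $\mathcal F^{-1}$, and use the diffeomorphism $(v,\tau)\mapsto(e^{\tau H}v,-\tau)$.
\end{proof}

\section{Genericity of the Assumptions}
\label{app:systems}

\begin{proof}[Proof of Proposition~\ref{prop:scope}]
(a) A system is fully coupled exactly when (R1) holds, all $H_I$ have simple spectrum, and the pairs $(A,c^\top)$,
$(H_I,\gamma)$ for $I\ne\varnothing$, and $(H_I,\kappa_i)$ for all $I,i$ are observable. Each of these finitely many
conditions fails on an algebraic set. This proves the assertion on affine families. For the first assertion, it
suffices to satisfy each condition separately. This is clear for (R1).

Take $A=\diag(1,\dots,d)$ and $c=\one$, so that $(A,c^\top)$ is observable. For $Q=0$, every $H_I$ has the simple
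eigenvalues $\pm1,\dots,\pm d$. Let $I\ne\varnothing$, let one column of $B$ with index in $I$ equal $\one$, and let the
others vanish. The eigenvectors of $H_I$ are then $(e_j,0)$ and $((A+j)^{-1}\one,e_j)$, and $\gamma$ is positive on all
of them.

For $(H_I,\kappa_i)$, take $Q=\one\one^\top$ and $b_i=\one$, and let the other columns vanish. Subtracting
$\beta_i\kappa_i$ does not affect observability through $\kappa_i$, so we may assume $I=\varnothing$. The eigenvectors are
$(0,e_j)$ and $(e_j,-(A+j)^{-1}\one)$, and $\kappa_i$ vanishes on none of them.

(b) Condition (R1) is clear. For $j\notin I$ and every $Q$, the vector $(0,e_j)$ is an eigenvector of $H_I$, and up to
scaling there are no other eigenvectors with $y=0$. So (R2) says that the spectrum is simple and that the observability
matrix of $(H_I,\gamma)$ has rank at least $d+|I|$. Hence (R2) and (R3) fail on algebraic sets of weights, and again one
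example for each suffices.

At $x=0$ the eigenvalues are $\pm a_j$. The remaining eigenvectors are $(e_j,0)$ for all $j$ and
$(B_{jj}^2e_j,2a_je_j)$ for $j\in I$. As $c_j\ne0$, (R2) holds.

For (R3), give weight $t$ to the edges of a spanning tree and weight zero to all other terms. An eigenvector $(y,p)$ of
$H_{[d]}$ with eigenvalue $\lambda$ satisfies
\[
 B^2p=(A-\lambda)y,\qquad (A^2+B^2Q)y=\lambda^2y,\qquad y\neq0 .
\]
We need $\lambda\ne a_i$ and $y_i\ne0$ for all $i$. For small $t>0$, perturbation of simple eigenvalues gives
$\lambda^2=a_j^2+tB_{jj}^2\deg(j)+O(t^2)$ and $y_j\neq0$ for some $j$, where degrees refer to the tree. So $\lambda^2$
differs from every $a_i^2$. Root the tree at $j$. For $i\ne j$,
\[
 \bigl(a_j^2-a_i^2+O(t)\bigr)\,y_i=-tB_{ii}^2\sum_{l\text{ adjacent to }i}y_l .
\]
Induction from the leaves gives $y_i=t\bigl(B_{ii}^2/(a_i^2-a_j^2)+O(t)\bigr)y_{i'}$, where $i'$ is the parent of $i$.
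Hence all $y_i$ are nonzero.

(c) The controls are bounded independently of $R$, so $p=Rp^0+O(1)$ uniformly on $[0,T]$. Here $p^0$ solves the adjoint
equation in \eqref{eq:os} along $y=e^{tA}y_0$. Since $b_i^\top\dot p^0(T)=b_i^\top(q-Qe^{TA}y_0)\neq0$, we have
$\max_t|\rho_i(t)|\to\infty$ for every $i$. So each $\rho_i$ leaves $[u_{a,i},u_{b,i}]$ for large $R$. By
Lemma~\ref{lem:lipschitz}, this persists for nearby tasks.
\end{proof}

\end{document}
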